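\documentclass[10pt,twocolumn]{article}
\usepackage[margin=0.8in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\theenumi}{\alph{enumi}}
\renewcommand{\labelenumi}{\textup{(\theenumi)}}
\newcommand{\E}{\mathbb{E}}

\title{Integral control of a dimerization moment model:\\ a short proof and an exceptional reference value}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The theorem of Briat and Khammash on integral control of the mean dimer population is given a short proof. As in their work, stability refers to the first-moment equations with the monomer variance held at its stationary value. Their bounds on the gain and on the variance are recovered without their continuity assumption. One power series supplies the operating point, and two values of one cubic decide stability. For each choice of rate constants, local exponential stability is obtained at every positive reference except one. At that reference, which the original statement does not exclude, the model is shown to have no exponentially stable equilibrium for any gain.
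\end{abstract}

\section{Introduction}

The mean copy numbers of a stochastic network with a bimolecular reaction depend on second moments, so their equations are not closed. Briat and Khammash \cite{BK13} proposed to design a controller without closing them, by regarding the missing variance as an input. For a dimerization network under integral control, their main result \cite[Theorem~6]{BK13} gives a range of locally stabilizing gains that depends on neither the reference nor the dimerization rate. It also bounds the stationary monomer variance. The same approach is followed in \cite[Section~5]{BK18}, and we know of no proof simpler than the original one.

That proof has three stages. Ergodicity of the two-species process is first deduced from two drift inequalities and a general theorem of \cite{GBK}. Every reference is then shown to be attainable, under the assumption that a stationary moment is continuous in the production rate. Finally, Descartes' rule splits the equilibria into three cases, each case is linearized and tested, and the resulting gain bound is minimized.

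The present proof has two steps.
\begin{enumerate}
\item The monomer count is a Markov chain by itself, and its stationary law is given by a power series that can be checked in one line. This replaces the drift inequalities, the theorem of \cite{GBK} and the continuity assumption.
\item The equilibria lie symmetrically about $x_1=1/2$. A single identity shows that an equilibrium in the positive orthant is exponentially stable exactly when $x_1>1/2$, for every gain in the stated range. This replaces the three cases and the minimization.
\end{enumerate}
No result of \cite{BK13} is used. We quote only two textbook facts, which are stated in Section~\ref{sec:prelim}.

The argument also reveals a necessary correction. It is observed in \cite[Appendix~C]{BK13} that stability would be lost if a certain discriminant vanished, but this case is neither ruled out nor excluded from the theorem. We show that it occurs at exactly one reference $\mu_0$. With stability understood as in \cite{BK13}, we therefore prove the theorem for all $\mu\ne\mu_0$, prove its variance bound for all $\mu$, and disprove its stability claim at $\mu_0$.

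The ingredients have the following origins. The model, the gain bound and the use of linearization are from \cite{BK13}. The stationary monomer law was found in terms of Bessel functions by Green et al.\ \cite{Green} and by Biham and Lipshtat \cite{BL}, in work on hydrogen recombination; see \cite{BB} for the dimerization setting. We rederive it in a form that needs no special functions. The monotonicity argument is the usual one for exponential families, and the sign test is the cubic Routh--Hurwitz condition, proved where it is used.

\textit{Outline:} Section~\ref{sec:prob} fixes the model and the notion of stability. Section~\ref{sec:results} states the results, which Section~\ref{sec:ex} evaluates on an example. The two steps of the proof form the Appendix.

\section{Problem statement}\label{sec:prob}

\subsection{The dimerization process}

Let $X_1$ and $X_2$ count the monomers and dimers of the network
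\[
\emptyset\xrightarrow{k_1}S_1,\quad 2S_1\xrightarrow{b}S_2,\quad
S_1\xrightarrow{\gamma_1}\emptyset,\quad S_2\xrightarrow{\gamma_2}\emptyset,
\]
where $b,\gamma_1,\gamma_2>0$. The propensities are $k_1$, $\frac b2X_1(X_1-1)$, $\gamma_1X_1$ and $\gamma_2X_2$. With $x_i=\E[X_i]$ and $v=\operatorname{Var}(X_1)$, the moment equations are
\begin{equation}\label{eq:syst}
\begin{aligned}
\dot x_1&=k_1-\gamma_1x_1-b\,(x_1^2-x_1+v),\\
\dot x_2&=\tfrac b2\,(x_1^2-x_1+v)-\gamma_2x_2 .
\end{aligned}
\end{equation}
The expression in parentheses equals $\E[X_1(X_1-1)]$. For a reference $\mu>0$ and a gain $k_c>0$, the controller is
\begin{equation}\label{eq:cl}
\dot I=\mu-x_2,\qquad k_1=k_c\max\{0,I\}.
\end{equation}

\subsection{The stabilization problem}

The \emph{equilibrium variance} $v^*$ is the stationary variance of $X_1$ under a constant production rate for which $x_2(t)\to\mu$. As in \cite[Remark~9 and Appendix~C]{BK13}, the deviation $v-v^*$ is an external input. Equilibria and their stability thus refer to the three-dimensional system \eqref{eq:syst}--\eqref{eq:cl} with $v\equiv v^*$, which we call the \emph{closed-loop system}. The master equation coupled to \eqref{eq:cl} is a different system, whose stability is proved neither there nor here.

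\begin{problem}
Show that $v^*$ is well defined, bound it, and find the locally exponentially stable equilibria of the closed-loop system in the positive orthant.
\end{problem}

\section{Main results}\label{sec:results}

\subsection{Preliminaries}\label{sec:prelim}

The two facts that we quote are the following.
\begin{itemize}
\item[(F1)] If the balance equations of an irreducible, non-explosive continuous-time Markov chain on a countable set are solved by a probability distribution, then the chain converges in law to that distribution from every initial state \cite[Theorem~3.6.2]{Norris}.
\item[(F2)] An equilibrium near which the vector field is $C^1$ is locally exponentially stable if and only if all eigenvalues of the Jacobian there have negative real part \cite[Corollary~4.3]{Khalil}.
\end{itemize}

The first step concerns a constant input.

\begin{proposition}\label{prop:law}
Let $k_1\equiv k>0$. From every initial state, $X_1(t)$ converges in law and in all moments to a distribution of positive variance that does not depend on that state. The functions
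\begin{align*}
m(k)&:=\lim_{t\to\infty}\E[X_1(t)],\\
q(k)&:=\lim_{t\to\infty}\E[X_1(t)(X_1(t)-1)]
\end{align*}
are increasing bijections of $(0,\infty)$ onto itself.
\end{proposition}
\begin{proof}
This is the content of Appendix~\ref{ap:law}.
\end{proof}

By the second equation of \eqref{eq:syst}, the constant input $k$ gives $x_2(t)\to bq(k)/(2\gamma_2)$. Each $\mu>0$ is therefore attained by exactly one rate,
\[
k^*:=q^{-1}(2\gamma_2\mu/b),
\]
so $v^*$ is well defined and positive. The stationary monomer mean $m^*:=m(k^*)$ is an increasing bijection of $(0,\infty)$ as a function of $\mu$. We write $\mu_0=\mu_0(\gamma_1,\gamma_2,b)$ for the unique reference at which $m^*=1/2$.

\subsection{Nominal stabilization result}

The bounds of \cite{BK13} on the gain and on the variance are
\begin{align*}
\bar k(\gamma_1,\gamma_2)&:=2\gamma_2\Bigl(2\gamma_1+\gamma_2+2\sqrt{\gamma_1(\gamma_1+\gamma_2)}\Bigr),\\
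\bar v&:=\frac{2\gamma_2\mu}{b}+\frac14 .
\end{align*}

\begin{theorem}\label{th:main}
Let $\gamma_1,\gamma_2,b,\mu>0$, and consider \eqref{eq:syst}--\eqref{eq:cl} with $v\equiv v^*$.
\begin{enumerate}
\item We have $0<v^*\le\bar v$, and $v^*=\bar v$ if and only if $\mu=\mu_0$.
\item If $\mu\ne\mu_0$ and $0<k_c<\bar k(\gamma_1,\gamma_2)$, there is exactly one locally exponentially stable equilibrium in the positive orthant. It is given by
\begin{equation}\label{eq:star}
\begin{gathered}
x_1^*=\tfrac12+\sqrt{\bar v-v^*},\qquad x_2^*=\mu,\\
I^*=(\gamma_1x_1^*+2\gamma_2\mu)/k_c .
\end{gathered}
\end{equation}
\item If $\mu=\mu_0$, there is no locally exponentially stable equilibrium for any $k_c>0$.
\end{enumerate}
\end{theorem}
\begin{proof}
This is the content of Appendix~\ref{ap:main}.
\end{proof}

Parts (a) and (b) give the conclusions of \cite[Theorem~6]{BK13} on the whole range of gains stated there. Part (c) shows that the condition $\mu\neq\mu_0$ cannot be removed.

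\subsection{Robust stabilization result}

The version for uncertain parameters \cite[Theorem~7]{BK13} follows, with the same exception.

\begin{corollary}\label{cor:robust}
Let $\gamma_i\in[\gamma_i^-,\gamma_i^+]$ and $b\in[b^-,b^+]$, where all endpoints are positive. Let $\mu>0$ and $0<k_c<\bar k(\gamma_1^-,\gamma_2^-)$. Then
\[
0<v^*\le 2\gamma_2^+\mu/b^-+1/4,
\]
and the conclusion of Theorem~\ref{th:main}(b) holds whenever $\mu\ne\mu_0(\gamma_1,\gamma_2,b)$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{th:main}, noting that $\bar k(\gamma_1^-,\gamma_2^-)\le\bar k(\gamma_1,\gamma_2)$ and $\gamma_2/b\le\gamma_2^+/b^-$.
\end{proof}

\subsection{Additional remarks}

These remarks use the notation of the Appendix and are not needed for the proofs.

\begin{remark}
By \eqref{eq:var}, $x_1^*=\max\{m^*,1-m^*\}$. For $\mu>\mu_0$, the stable equilibrium thus carries the stationary monomer mean of the process. For $\mu<\mu_0$ it does not: that mean belongs to the other equilibrium, which is unstable. This is a limitation of holding the variance fixed, and does not imply that the controlled process is unstable.
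\end{remark}

\begin{remark}\label{rem:mu0}
The exceptional reference satisfies $\mu_0<b/(8\gamma_2)$. Indeed, the function
\[
g(n):=\frac{(n+1)p_{n+1}}{p_n}=\frac{2k}{\gamma_1+bn/2}
\]
is strictly decreasing, so
\[
\E[N(N-1)]=\E[Ng(N)]<\E[N]\,\E[g(N)]=\E[N]^2 .
\]
Hence $q<m^2$, and $m=1/2$ gives the claim. In particular, Corollary~\ref{cor:robust} has no exception when $\mu\ge b^+/(8\gamma_2^-)$.
\end{remark}

\begin{remark}
In \cite[Remark~9]{BK13}, the variance is also allowed to increase with $I$. Suppose that $v=v(I)$ is $C^1$, with $v(I^*)=v^*$ and $v'(I^*)\ge0$, and that $0<k_c<\bar k$. The polynomial $\chi$ at \eqref{eq:star} then gains the term $\frac b2v'(I^*)(s+\gamma_1)$. This term is nonnegative at $0$, is nonpositive at $-\sigma$, and leaves the sum of the roots unchanged. The same sign test therefore shows that \eqref{eq:star} is locally exponentially stable for $\mu\ne\mu_0$, and also for $\mu=\mu_0$ if $v'(I^*)>0$.
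\end{remark}

\section{Example}\label{sec:ex}

Take $b=3$, $\gamma_1=2$, $\gamma_2=1$ and $\mu=5$, as in \cite[Section~IV]{BK13}. Remark~\ref{rem:mu0} gives $\mu_0<3/8$, so Theorem~\ref{th:main}(b) applies for $0<k_c<10+4\sqrt6$. Numerical summation of the weights \eqref{eq:N} gives
\[
k^*\approx13.88,\qquad m^*\approx1.94,\qquad v^*\approx1.51 .
\]
The variance agrees with the value of about $1.5$ simulated in \cite{BK13} and lies below $\bar v=43/12$. The exceptional reference for these rates is $\mu_0\approx0.27$.

\section{Conclusion}

For the moment model with the variance held at its stationary value, the theorem of Briat and Khammash follows from an explicit stationary law and one polynomial identity. No continuity assumption is needed. The variance bound holds at every positive reference, and the stability claim holds at all of them except $\mu_0$, where it fails.

\appendix
\section*{Appendix}
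\setcounter{subsection}{0}
\renewcommand{\thesubsection}{\Alph{subsection}}

\subsection{Proof of Proposition \ref{prop:law}}\label{ap:law}

\paragraph{The stationary law.}
The chain $X_1$ jumps from $n$ to $n+1$, $n-1$ and $n-2$ at rates $k$, $\gamma_1n$ and $\frac b2n(n-1)$. For a distribution with generating function $G$, the balance equations are the coefficients of the identity
\begin{equation}\label{eq:G}
(1-z)\Bigl[\gamma_1G'+\tfrac b2(1+z)G''-kG\Bigr]=0 .
\end{equation}
Put $\lambda_n:=\gamma_1n+\frac b2n(n-1)$, and let $N$ have the law
\begin{equation}\label{eq:N}
p_n:=\frac1{Z(k)}\,\frac{(2k)^n}{\lambda_1\cdots\lambda_n},\qquad n\ge0 .
\end{equation}
The normalizing series $Z$ is entire because $\lambda_n\ge\gamma_1n$. The number of heads in $N$ fair coin tosses has generating function $G(z)=\sum_np_nw^n$, where $w=(1+z)/2$. Since $\lambda_np_n=2kp_{n-1}$,
\[
\gamma_1G'+\tfrac b2(1+z)G''=\tfrac12\sum_{n\ge1}\lambda_np_nw^{n-1}=kG .
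\]
This distribution therefore solves \eqref{eq:G}. It gives positive mass to every $n\ge0$, so its variance is positive.

The chain is irreducible. It is non-explosive because its upward jumps form a Poisson process. By (F1), it converges in law to this distribution. If dimerization is ignored, the number of monomers produced after time $0$ and not yet degraded at time $t$ is Poisson with mean at most $k/\gamma_1$. This number bounds $X_1(t)-X_1(0)$ from above. All moments of $X_1(t)$ are thus bounded in $t$, and hence converge to those of the limit.

\paragraph{Dependence on $k$.}
We have
\[
m=G'(1)=\tfrac12\E[N],\quad q=G''(1)=\tfrac14\E[N(N-1)] .
\]
Both are of the form $\E[f(N)]$, where $f$ is nondecreasing and unbounded on $\mathbb Z_{\ge0}$ and $f(0)=0$. As ratios of entire series, both are smooth in $k\ge0$ and vanish at $k=0$. For $k>0$, differentiating \eqref{eq:N} gives
\[
k\,\frac{d}{dk}\E[f(N)]=\operatorname{Cov}\bigl(N,f(N)\bigr)>0,
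\]
since $f$ is nondecreasing and $f(N)$ is not constant. As $k\to\infty$, we have $p_n\le\lambda_{n+1}/(2k)\to0$ for each $n$, and so $\E[f(N)]\to\infty$. \qed

\subsection{Proof of Theorem \ref{th:main}}\label{ap:main}

\paragraph{Variance and equilibria.}
Since $q(k^*)=\bar v-\frac14$,
\begin{equation}\label{eq:var}
0<v^*=q(k^*)+m^*-(m^*)^2=\bar v-\bigl(m^*-\tfrac12\bigr)^2 .
\end{equation}
This proves (a). Setting $\dot I$, $\dot x_2$ and $\dot x_1+2\dot x_2$ to zero shows that the equilibria are the solutions of
\begin{equation}\label{eq:equil}
\begin{gathered}
x_2=\mu,\qquad x_1=\tfrac12\pm\sqrt{\bar v-v^*},\\
k_c\max\{0,I\}=\gamma_1x_1+2\gamma_2\mu .
\end{gathered}
\end{equation}
Each value $x_1\ge0$ in \eqref{eq:equil} determines one equilibrium. It has $I>0$, so the vector field is smooth near it.

\paragraph{Stability.}
Put $a:=b(2x_1-1)$. The Jacobian at such an equilibrium and its characteristic polynomial are
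\begin{gather*}
\begin{bmatrix}-\gamma_1-a&0&k_c\\ a/2&-\gamma_2&0\\ 0&-1&0\end{bmatrix},\\
\chi(s)=s(s+\gamma_2)(s+\gamma_1+a)+\tfrac12k_ca .
\end{gather*}

If $x_1\le\frac12$, then $\chi(0)\le0$ and $\chi$ has a root in $[0,\infty)$. By (F2), the equilibrium is not locally exponentially stable. In view of (a) and \eqref{eq:equil}, this proves (c) and leaves \eqref{eq:star} as the only candidate in (b).

Under the hypotheses of (b), the point \eqref{eq:star} is positive and has $a>0$. The roots of $\chi$ sum to $-\sigma$, where $\sigma:=\gamma_1+\gamma_2+a$. With $r:=\sqrt{\gamma_1(\gamma_1+\gamma_2)}$,
\begin{align*}
\chi(-\sigma)&=\tfrac12k_ca-\gamma_2(a+\gamma_1)(a+\gamma_1+\gamma_2)\\
&=-\gamma_2(a-r)^2-\tfrac12a\,(\bar k-k_c)<0 .
\end{align*}
Since $\chi(0)>0$, there is a root $\rho\in(-\sigma,0)$. The other two roots have sum $-\sigma-\rho<0$ and product $-\chi(0)/\rho>0$, so their real parts are negative too. Now (F2) gives (b). \qed

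\end{document}
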